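# Weisfeiler and Leman Fit in a Byte: The Memory Complexity of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) can match the $1$-dimensional Weisfeiler-Leman algorithm ($1$-WL). On graphs with $n$ nodes, the most economical construction known uses $\Theta(\log n)$ bits per node, which is what it takes to store a color. We show that colors need not be stored. With $\log\log n+O(1)$ bits for the node feature and for the neighborhood aggregate, deterministic GNNs compute every $1$-WL-invariant node property of all graphs with at most $n$ nodes. This is optimal up to an additive constant, and eight bits suffice for up to $10^{12}$ nodes. As a consequence, the sign-activated architecture of Morris et al. (2019) reaches its full expressive power at width $O(\log\log n)$. These networks can be exponentially deep. On graphs of bounded degree, a second construction needs only a constant number of bits and $n^{1+\varepsilon}$ layers. The general upper bound extends to higher-order GNNs.

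## 1 Introduction

GNNs are applied to graphs ranging from small molecules to networks with billions of nodes. They keep a feature vector at every node, so their memory grows with the size of the graph. Narrow layers and low-precision arithmetic are the usual remedies. It is therefore natural to ask how small the features can be before expressive power is lost.

The yardstick for expressive power is the $1$-WL. Morris et al. (2019) and Xu et al. (2019) proved that GNNs never exceed it and can attain it. The construction of Morris et al. uses up to $2n$ binary channels on a graph with $n$ nodes. Aamand et al. (2022) reduced this to $O(\log n)$ bits by random hashing, and proved a matching communication lower bound for one iteration of the $1$-WL.

There is a simple reason to expect that $\log n$ is the final answer. The $1$-WL may use $n$ colors, and each iteration reads the colors of the previous one. A network with shorter features must merge color classes, and one such merge can hide the distinction on which all later iterations depend.

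**Present Work.** We show that the answer is $\log\log n$. Our networks recompute a color class whenever they need it. They do so in memory that already holds other intermediate results, and restore that memory afterwards.

Computing in occupied memory is a known technique in complexity theory, but neighborhood aggregation obstructs it. Suppose that the neighbors of a node in some color class carry every possible state equally often. Then no reversible operation on that class changes what the node sees. Modular arithmetic avoids the problem when the modulus exceeds the degree, but this again costs $\log n$ bits. We instead arrange that every class we count has an unused state. A potential argument shows that $O(\log T)$ states in total are enough to maintain this through $T$ iterations, whatever the degrees are.

**Key Contributions.**

1. We determine, up to an additive constant, how many bits per node GNNs need to attain the power of the $1$-WL. The answer is $\log\log n$, both for separating graphs and for computing all invariant node properties.
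2. We show that the basic sign-activated GNN, with weights in $\{-1,0,1\}$ and integer biases, attains the power of $T$ iterations at width $O(\log\log T)$.
3. For graphs of bounded degree, we obtain constant memory and almost optimal depth at the same time.

## 2 Related Work

Morris et al. (2019) and Xu et al. (2019) simulate the $1$-WL one iteration at a time. Barceló et al. (2020) express graded modal formulas with one channel per subformula. The closest work to ours is that of Aamand et al. (2022). Their lower bound, and those of Cui et al. (2024), concern the communication needed for one iteration. Loukas (2020) bounds the product of depth and width. These results do not bound the memory of a deep network, so they are consistent with ours.

A second line of work minimizes the number of real-valued channels. With analytic activations, one channel is enough (Amir et al. 2023; Bravo, Kozachinskiy, and Rojas 2024). Under Schanuel's conjecture, the weights can also be rational (Kojelis and Lutz 2026). Rosenbluth and Grohe (2025) match the $1$-WL with recurrent GNNs. In all of these constructions the feature of a node encodes its color, so it has at least $\log n$ bits in the worst case. Ahvonen et al. (2024) give a logical characterization of recurrent GNNs over floating-point numbers, without a bound on the dimension.

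Our proofs build on ideas from outside graph learning. We use the theorem of Barrington (1989) as a black box. Computing in occupied registers goes back to Ben-Or and Cleve (1992) and was developed into catalytic computation by Buhrman et al. (2014); see also Cook and Mertz (2024). Lemma 10 is a direct adaptation of that technique. Omitting one part of every split class is the idea behind fast partition refinement (Hopcroft 1971; Cardon and Crochemore 1982). We use it to save states rather than time, with a recurrence like the one for register allocation in expression trees (Ershov 1958).

## 3 Preliminaries

### Notation and Background

Graphs are finite, simple, and undirected. A labeled graph $(G,l)$ has a labeling $l\colon V(G)\to\Sigma$, where $\Sigma$ is a finite alphabet. We write $N(v)$ for the neighborhood of $v$, and $[k]=\{1,\dots,k\}$. Logarithms have base two. For colorings, $c\sqsubseteq d$ means that $c(u)=c(v)$ implies $d(u)=d(v)$. The group of even permutations of a set $S$ is $\mathrm{Alt}(S)$. It is simple if $|S|\ge5$.

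We use two standard estimates. For every integer $j\ge1$, the product of the primes up to $2j$ is at least $2^j$ (see Rosser and Schoenfeld 1962), and $\operatorname{lcm}(1,\dots,j)\le3^j$ (Hanson 1972).

### Weisfeiler-Leman Algorithm

The $1$-WL computes the colorings $c^{(0)}=l$ and

$$c^{(t+1)}(v)=\Big(c^{(t)}(v),\ \{\!\{c^{(t)}(u)\mid u\in N(v)\}\!\}\Big).$$

It distinguishes two graphs if some color occurs a different number of times in them. A *node property* is a set of pairs $((G,l),v)$. It is *$1$-WL-invariant* if membership depends only on the colors $c^{(t)}(v)$ for $t\ge0$. On a graph with $n$ nodes, the color classes do not change after iteration $n-1$.

### Graph Neural Networks

A *$b$-bit GNN* has a set $S$ of at most $2^b$ states, an initial state shared by all nodes, and a finite sequence of layers. A layer replaces the configuration $f\colon V(G)\to S$ by

$$f'(v)=\varphi\Big(l(v),\ f(v),\ \bigoplus_{u\in N(v)}g(f(u))\Big).\tag{1}$$

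Here $(M,\oplus)$ is a commutative monoid with at most $2^b$ elements, $g\colon S\to M$, and $\varphi\colon\Sigma\times S\times M\to S$. This covers maxima, saturating sums, and modular sums. As usual, each layer has its own parameters, which all nodes share.

The label is a read-only input. Storing it in the state would cost a further $\lceil\log|\Sigma|\rceil$ bits, which is zero for unlabeled graphs. The network *computes* the set of nodes whose final state lies in a designated subset of $S$. By induction over the layers, this set is $1$-WL-invariant.

Our constructions use only two kinds of layers.

- A *local layer* applies a function of the label and the state.
- A *counting layer* is given by a set $U\subseteq S$, a prime modulus $p$, a residue $z$, and a map $\psi\colon S\to S$. A node applies $\psi$ exactly if the number of its neighbors with state in $U$ is congruent to $z$ modulo $p$.

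We call a network built from such layers a *counting program*.

## 4 Relationship Between 1-WL and $b$-bit GNNs

Our first result shows that the number of states can be logarithmic in the number of iterations. It does not depend on the number of colors or on the degrees.

**Theorem 1.** Let $(G,l)$ be a labeled graph with $n\ge2$ nodes and maximum degree $\Delta$. Let $Q$ be a union of color classes of $c^{(T)}$. Then $Q$ is computed by a counting program with

$$6\big(1+\lceil\log(T+1)\rceil\big)$$

states, moduli at most $2\lceil\log(\Delta+1)\rceil$, and $n^{O(T+1)}$ layers.

The graph may be disconnected. Hence the theorem also yields one network for any finite family of graphs, and the number of states does not grow with the family.

Our second result is a lower bound that holds at every depth and for every readout.

**Theorem 2.** Let $m=2^b$ and $n>2m+2\operatorname{lcm}(1,\dots,m)$. There are two unlabeled graphs with $n$ nodes that the $1$-WL distinguishes, but on which every $b$-bit GNN gives all $2n$ nodes the same state after each layer.

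Fix $\Sigma$. Let $\beta(n)$ be the least $b$ such that, for every $1$-WL-invariant node property, some $b$-bit GNN computes it on all labeled graphs with at most $n$ nodes.

**Corollary 3.** For all $n\ge512$,

$$\log\log n-2\ <\ \beta(n)\ \le\ \lceil\log\log n\rceil+3.$$

Moreover, $5\le\beta(10^{12})\le8$. The same bounds hold for the least $b$ such that any two graphs with at most $n$ nodes that the $1$-WL distinguishes are separated by some $b$-bit GNN with sum readout.

One can also run the programs for all colors one after another, with a sum readout and a reset after each. This gives a single network, with the same memory, that outputs the full color histogram of every graph with at most $n$ nodes.

### Binary Networks

Morris et al. (2019) prove their equivalence for the architecture

$$f^{(t)}(v)=\operatorname{sgn}\Big(f^{(t-1)}(v)W_1^{(t)}+\sum_{u\in N(v)}f^{(t-1)}(u)W_2^{(t)}+\theta^{(t)}\Big),\tag{2}$$

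where $\theta^{(t)}$ is a bias vector. Its features are vectors over $\{-1,1\}$, and its sums are exact.

**Corollary 4.** Let $T\ge4$. On any finite family of labeled graphs, every node property determined by $c^{(T)}$ is computed by a network of the form (2) of width

$$2\log\log T+\lceil\log|\Sigma|\rceil+O(1).$$

Its weights lie in $\{-1,0,1\}$ and its biases are integers. In particular, $21$ channels suffice for every $1$-WL-invariant node property of unlabeled graphs with at most $10^{12}$ nodes.

### Limitations

These networks do not hold the whole coloring in one layer, which is impossible with fewer than $\log n$ bits. They also pay for their small memory with depth, which in Theorem 1 may be exponential in $T$. Finally, Theorem 2 uses the bounded size of the aggregate. It does not show that the width in Corollary 4 is optimal.

## 5 Constant Memory at Almost Linear Depth

For graphs of small degree, the exponential depth can be avoided. The idea is to keep a short random hash of the current color at each node. This hash has many collisions. However, a few iterations of the $1$-WL, started from the hash values, undo all of them with high probability. So only these few iterations have to be recomputed.

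**Theorem 5.** Let $n,\Delta\ge2$, $T\le n$, and $0<\varepsilon\le1$.

1. There is a distribution over $O(\varepsilon^{-1}\log\Delta)$-bit GNNs with $(T+1)\,n^{\varepsilon}(\Delta\log n)^{O(1)}$ layers, of which $\lceil\log n\rceil$ are designated, with the following property. For every labeled graph with at most $n$ nodes and maximum degree at most $\Delta$, with probability at least $1-1/n$, all pairs of nodes with different colors under $c^{(T)}$ have different states at some designated layer.
2. In every such graph, every union of color classes of $c^{(T)}$ is computed by a deterministic $O(\varepsilon^{-1}\log\Delta)$-bit GNN with $n^{1+\varepsilon}(\Delta\log n)^{O(1)}$ layers.

The distribution does not depend on the graph. Its randomness lies in the shared parameters, so the nodes receive no identifiers. For fixed $\Delta$, the depth in the second part is almost optimal, since any GNN needs $\Omega(n)$ layers to single out the middle of a path.

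## 6 $k$-dimensional Graph Neural Networks

Memory is the main obstacle for higher-order GNNs, which keep a feature for every $k$-set or $k$-tuple of nodes. We consider the three versions of the $k$-WL described by Morris et al. (2019).

- In the set-based version, two $k$-sets are neighbors if they differ by exchanging one node.
- In the local version, the two exchanged nodes must also be adjacent.
- In the tuple-based version, a tuple $s$ has $k$ neighborhoods $N_j(s)$, obtained by varying its $j$-th entry.

In each case the initial color is the isomorphism type. The corresponding $b$-bit networks apply (1) to sets or tuples, with the isomorphism type as the read-only label. For tuples, each layer aggregates over one of the $N_j$.

**Proposition 6.** For each of the three versions, every invariant property of $k$-sets, or of $k$-tuples, is computed on all graphs with at most $n$ nodes by a corresponding network with $\log k+\log\log n+O(1)$ bits.

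In comparison, storing a color by its index takes up to $k\log n$ bits.

## 7 Conclusion

We showed that GNNs attain the full power of the $1$-WL with $\log\log n+O(1)$ bits per node, and that this is optimal up to the additive constant. Above this threshold, a smaller memory can always be compensated by more layers. On graphs of bounded degree, the number of layers grows only by a factor of $n^\varepsilon$. Two questions remain open. Is polynomial depth possible with $O(\log\log n)$ bits when the degree is unbounded? Does an absolute constant width suffice for architecture (2)?

# Appendix

## A Proof of Theorem 1

We use the following result.

**Barrington's theorem** (Barrington 1989). Let $\gamma$ be a $5$-cycle on $[5]$. Let $F$ be a Boolean formula of depth $D$ with binary conjunctions, binary disjunctions, and negations. Then there is a sequence of at most $4^D$ instructions whose composition is $\gamma$ if $F$ is true and the identity otherwise. Each instruction reads one variable of $F$ and, depending on its value, applies one of two permutations of $[5]$.

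### Cells, Weights, and Admissible Configurations

Write $V=V(G)$. For $0\le t\le T$, the *cells of level $t$* are the color classes of $c^{(t)}$. The only cell of level $-1$ is $V$. Cells of different levels are regarded as different, even if they are equal as sets. The *parent* of a cell of level $t\ge0$ is the cell of level $t-1$ that contains it.

For integers $j\ge0$, define $\kappa(j)=1+\lceil\log(j+1)\rceil$. This function is nondecreasing and satisfies

$$\kappa(0)=1,\qquad\kappa(2j+1)=\kappa(j)+1.\tag{3}$$

Let $S_k=[k]\times[6]$. Our state set is $S=S_{\kappa(T)}$, and we write configurations as $f(v)=(x(v),y(v))$. A permutation of $S_k$ is extended to $S$ by fixing all other states. For a permutation $\sigma$ of $S$ and a cell $B$, let $\sigma_B$ be the map on configurations that applies $\sigma$ at the nodes of $B$ and changes nothing elsewhere.

A *weight* is a function $\mu\colon V\to\{0,1,2,\dots\}$, and $\mu(C)=\sum_{v\in C}\mu(v)$. Informally, $\mu(C)$ counts the pending computations that have borrowed a state inside $C$. A configuration is *$(\mu,t)$-admissible* if

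$$x(v)\le\kappa(\mu(C))\quad\text{for every cell }C\text{ of level }t\text{ and every }v\in C.$$

Admissibility does not depend on $y$. It is also monotone: a $(\mu,t)$-admissible configuration is $(\mu',t')$-admissible whenever $\mu'\ge\mu$ and $t'\le t$.

### Permuting the States of One Cell

**Lemma 7.** Let $0\le t\le T$, and let $\mu$ be a weight with $\mu(V)\le T-t$. Let $B$ be a cell of level $t$ with parent $P$. Put $m=\kappa(\mu(P))$, and let $\sigma\in\mathrm{Alt}(S_m)$. Then there is a counting program with state set $S$ and moduli at most $2\lceil\log(\Delta+1)\rceil$ that acts as $\sigma_B$ on every $(\mu,t-1)$-admissible configuration.

Note that $\sigma_B$ preserves $(\mu,t-1)$-admissibility, because $\sigma$ permutes $S_m$.

*Proof.* We use induction on $t$, for all weights at once. If $t=0$, then $B$ is defined by a label, and one local layer suffices.

Let $t\ge1$. For each cell of level at most $t-2$, choose one child of largest weight and call it *heavy*. Call the other children *light*. Below, $f=(x,y)$ is an arbitrary $(\mu,t-1)$-admissible configuration. The programs we construct do not depend on $f$.

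**Step 1: Counting neighbors in a light cell.** Let $J$ be a light cell, of level $r\le t-1$ and with parent $R$. Put $k=\kappa(\mu(J))$. Obtain $\mu'$ from $\mu$ by adding one unit at a node of $J$. Since $J$ has a heavy sibling, $\mu'(R)\ge2\mu(J)+1$. By (3) and the assumption on $\mu$,

$$\kappa(\mu'(R))\ge k+1\qquad\text{and}\qquad\mu'(V)\le T-t+1\le T-r.$$

In particular, $k+1\le\kappa(T)$.

For $a\in[k]$, let $\pi^a$ exchange $(a,i)$ with $(k+1,i)$ for all $i\in[6]$. This is a product of six transpositions, so it lies in $\mathrm{Alt}(S_{\kappa(\mu'(R))})$. By induction, some program acts as $\pi^a_J$ on all $(\mu',r-1)$-admissible configurations. These include $f$ and $\pi^a_Jf$, and they remain admissible if $y$ is changed arbitrarily.

Let $\nu_{J,0}(v)$ be the number of neighbors of $v$ whose first component is $k+1$ in $f$. Let $\nu_{J,a}(v)$ be the same number in $\pi^a_Jf$. Since $f$ is $(\mu,r)$-admissible, we have $x\le k$ on $J$. So the value $k+1$ is unused in $J$, and $\nu_{J,a}(v)-\nu_{J,0}(v)$ is the number of neighbors $u\in J$ with $x(u)=a$. Therefore,

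$$|N(v)\cap J|=\sum_{a=1}^{k}\big(\nu_{J,a}(v)-\nu_{J,0}(v)\big).\tag{4}$$

Call the degree $|N(v)|$ and the numbers $\nu_{J,a}(v)$, for light $J$ and $0\le a\le\kappa(\mu(J))$, the *readings* at $v$. They lie between $0$ and $\Delta$, and they do not depend on $y$. A *test* states either that the label has a given value, or that a given reading has a given residue modulo a prime $p\le2\lceil\log(\Delta+1)\rceil$.

For every test and every permutation $\rho$ of $[6]$, some program applies $\rho$ to $y(v)$ at exactly the nodes that pass the test, and changes nothing else. For tests on the label, the degree, or $\nu_{J,0}$, this is one layer. For $\nu_{J,a}$ with $a\ge1$, we run the program for $\pi^a_J$, then a counting layer that acts only on $y$, and then the program for $\pi^a_J$ again. With one more local layer, we can apply one permutation where the test holds and another where it fails.

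All these programs restore $x$. Hence they can be concatenated freely, and every test keeps its truth value throughout.

**Step 2: Obtaining one permutation on $B$.** Fix $v_0\in B$. We claim that $v\in B$ if and only if $v$ and $v_0$ have the same label, the same degree, and the same number of neighbors in every light cell.

These conditions are necessary, since $c^{(t)}$ determines all of these quantities. Conversely, assume that they hold. The number of neighbors in a heavy cell is the number in its parent minus the numbers in its light siblings. Descending from $V$, we see that $v$ and $v_0$ have equally many neighbors in every cell of level at most $t-1$. Induction on $r$ now gives $c^{(r)}(v)=c^{(r)}(v_0)$ for all $r\le t$. This proves the claim.

The product of the available primes exceeds $\Delta$. By the Chinese remainder theorem, the tests determine the readings. By (4) and the claim, there is thus a Boolean formula $F$ in the tests, independent of $f$, that holds at $v$ exactly if $v\in B$.

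We apply Barrington's theorem to $F$, with all permutations fixing $6$, and execute its instructions by Step 1. The resulting program applies $\gamma$ to $y(v)$ for $v\in B$ and changes nothing else. All states in $B$ lie in $S_m$. So the program acts as $\hat\gamma_B$, where $\hat\gamma(a,i)=(a,\gamma(i))$ on $S_m$. The permutation $\hat\gamma$ is a product of $m$ disjoint $5$-cycles. It is therefore a nontrivial element of $\mathrm{Alt}(S_m)$.

**Step 3: Obtaining all permutations on $B$.** Let $\mathcal N$ be the set of all $\sigma\in\mathrm{Alt}(S_m)$ for which the conclusion of the lemma holds. It is closed under composition and contains $\hat\gamma$, so it is a nontrivial subgroup.

Let $\tau\in\mathrm{Alt}(S_m)$. The parent of $P$ has weight at least $\mu(P)$. Hence the induction hypothesis, applied to $P$ and $\mu$, gives programs that act as $\tau_P$ and $\tau_P^{-1}$ on all $(\mu,t-2)$-admissible configurations. These include the $(\mu,t-1)$-admissible ones, and both maps preserve $(\mu,t-1)$-admissibility. Since $B\subseteq P$,

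$$\tau_P\circ\sigma_B\circ\tau_P^{-1}=(\tau\sigma\tau^{-1})_B.$$

Thus $\mathcal N$ is normal. As $|S_m|\ge6$, the group $\mathrm{Alt}(S_m)$ is simple, and $\mathcal N=\mathrm{Alt}(S_m)$. ∎

### Completing the Proof

Start every node in state $(1,1)$ and take $\mu=0$. This configuration is $(0,T-1)$-admissible. Let $\sigma$ be a $3$-cycle on $S_1$ that maps $(1,1)$ to $(1,2)$. By Lemma 7, we can apply $\sigma_B$ for each cell $B\subseteq Q$ of level $T$ in turn. Afterwards, exactly the nodes of $Q$ are in state $(1,2)$. The number of states is $6\kappa(T)$, as claimed.

It remains to count the layers. We may assume $T\le n$. In Lemma 7 there are fewer than $n$ light cells, each with $O(\log n)$ readings. Each bit of a reading is a disjunction of at most $\Delta+1$ conjunctions of tests. Equation (4) adds $O(\log n)$ numbers of $O(\log n)$ bits. Hence $F$ can be chosen of depth $O(\log n)$, and Step 2 uses $n^{O(1)}$ layers and programs of lower level.

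For Step 3, take a $3$-cycle on $\{1\}\times[5]$ that does not commute with $\hat\gamma$. Their commutator is a nontrivial element of $\mathrm{Alt}(S_1)$. So some $3$-cycle is a product of $O(1)$ conjugates of $\hat\gamma^{\pm1}$. All $3$-cycles are conjugate in $\mathrm{Alt}(S_m)$, and every element is a product of at most $6m$ of them. Thus Step 3 costs a further factor of $O(m)$.

Each level therefore multiplies the number of layers by $n^{O(1)}$, and the total is $n^{O(T+1)}$. ∎

## B Proof of Theorem 2

Let $d=2m$ and $d'=2m+2\operatorname{lcm}(1,\dots,m)$. Both numbers are even and smaller than $n$. So there are a $d$-regular and a $d'$-regular circulant graph on $n$ nodes. The $1$-WL distinguishes them in one iteration.

Let $z$ be an element of a monoid with at most $m$ elements, and write $jz$ for the sum of $j$ copies of $z$. Two of $z,2z,\dots,(m+1)z$ coincide. Hence the sequence $(jz)$ is periodic from index $m$ on, with period at most $m$. It follows that $dz=d'z$.

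Initially, all nodes of both graphs have the same state. If this holds before a layer, then all nodes send the same message $z$ and obtain the same aggregate $dz=d'z$. So it also holds after the layer. ∎

## C Proofs of Corollary 3 and Corollary 4

*Proof of Corollary 3.* The disjoint union of two graphs with at most $n$ nodes has at most $2n$ nodes. Hence two nodes of such graphs that agree under $c^{(2n-1)}$ agree under every $c^{(t)}$.

Apply Theorem 1, with $T=2n-1$, to the disjoint union of all labeled graphs with at most $n$ nodes, one for each isomorphism type. It shows that every invariant property is computed with $6(2+\lceil\log n\rceil)$ states and moduli at most $2\lceil\log n\rceil$. For $n\ge512$, both numbers are at most $8\log n$. For $n\le2^{40}$, which includes $n=10^{12}$, both are at most $252$. To separate two graphs, compute a color that occurs a different number of times in them, and sum its indicator. This proves the upper bounds.

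For the lower bounds, note that $2m+2\operatorname{lcm}(1,\dots,m)\le2m+2\cdot3^m<9^m$. By Theorem 2, either task requires $9^{2^b}>n$. This gives $b>\log\log n-2$. For $b=4$, the threshold in Theorem 2 is $32+2\cdot720720<10^{12}$. ∎

*Proof of Corollary 4.* We simulate a counting program with state set $S$ by a network of the form (2) of width

$$2\lceil\log|S|\rceil+\lceil\log|\Sigma|\rceil+5.$$

Theorem 1, and the bound $|S|\le252$ above, then give both statements. The channels hold a binary code of the label, a binary code of the state, and a buffer for the next state. The five remaining channels are a constant $+1$, a message bit $e$, a test bit, and two scratch bits.

With $W_2=0$, one layer can set each channel to a constant, or to a conjunction or disjunction of literals. In particular, it can copy channels. This lets us write any function of some channels into other channels. We first clear the output channels. Then, for each input value, we set a scratch bit to the conjunction that recognizes this value, and join it by disjunction to the output channels that should be true. Writing the new state into the buffer and copying it back simulates a local layer.

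For a counting layer, we first set $e$ to indicate whether the state lies in $U$. Using the constant channel, a layer has access to $s(v)=\sum_{u\in N(v)}(e(u)+1)$, which is twice the required count. The count equals $j$ exactly if

$$\operatorname{sgn}(s(v)-2j+1)=\operatorname{sgn}(2j+1-s(v))=1.$$

We clear the test bit. For each $j\le\Delta$ with the required residue, we write these two signs into the scratch bits and join their conjunction to the test bit by disjunction. The new state is now a function of the old state and the test bit, and we compute it as before.

At the end, we write the output into the test bit. All weights used lie in $\{-1,0,1\}$, and all biases are integers. ∎

## D Proof of Theorem 5

Fix a prime $p$ with $8\Delta\le p\le16\Delta$. Let $\alpha=O(1/\varepsilon)$ be a positive integer, to be chosen at the end, and put

$$q=\Delta^{\alpha+2},\qquad h=\Big\lceil\frac{6\log n}{\alpha\log\Delta}\Big\rceil.$$

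Consider a labeled graph with node set $V$, at most $n$ nodes, and maximum degree at most $\Delta$. A *marking* is a map $m\colon V\to\mathbb Z_q$. Let $d_m^{(i)}$ be the coloring after $i$ iterations of the $1$-WL, started from the labels $(l(v),m(v))$.

Call $m$ *$t$-good* if $d_m^{(h)}\sqsubseteq c^{(t)}$. In that case, one more iteration gives $d_m^{(h+1)}\sqsubseteq c^{(t+1)}$. Every marking is $0$-good. The network works in phases, each of which replaces a $t$-good marking by a $(t+1)$-good one.

### Collisions That Are Not Repaired

Let $\lambda(u,v)$ be the first iteration in which $u$ and $v$ have different colors, and let it be $\infty$ if there is none. A *$t$-chain* is a sequence of pairs $(u_0,v_0),\dots,(u_h,v_h)$ with $u_{i+1}\in N(u_i)$, $v_{i+1}\in N(v_i)$, and

$$t\ge\lambda(u_0,v_0)>\lambda(u_1,v_1)>\dots>\lambda(u_h,v_h).$$

There are at most $n^2\Delta^{2h}$ such chains, and they do not depend on the marking.

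**Lemma 8.**

1. If $m$ is not $t$-good, then some $t$-chain satisfies $m(u_i)=m(v_i)$ for all $i$.
2. Let $F$ be a map on the nodes of a $t$-chain that separates any two of them with different colors under $c^{(t)}$. Let $g$ be a uniformly random map from the values of $F$ to $\mathbb Z_q$. Then the $h+1$ differences $g(F(u_i))-g(F(v_i))$ are independent and uniform.

*Proof.* For the first part, start with a pair $(u_0,v_0)$ that agrees under $d_m^{(h)}$ and has $\lambda(u_0,v_0)\le t$. Suppose that $i<h$ and that $(u_i,v_i)$ agrees under $d_m^{(h-i)}$. Let $r=\lambda(u_i,v_i)$. The two labels agree, so $r\ge1$, and the two neighborhoods carry different multisets of colors under $c^{(r-1)}$.

There is a bijection $N(u_i)\to N(v_i)$ that preserves $d_m^{(h-i-1)}$. It cannot preserve $c^{(r-1)}$, so it maps some $u_{i+1}$ to some $v_{i+1}$ with $\lambda(u_{i+1},v_{i+1})<r$. This constructs a chain. Each of its pairs agrees under $d_m^{(0)}$, and hence under $m$.

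For the second part, consider the multigraph on the values of $F$ with the edges $\{F(u_i),F(v_i)\}$. On the nodes of the chain, $F$ determines $c^{(r)}$ for every $r\le t$. Suppose that this multigraph has a cycle, possibly of length one or two. Let $r$ be the least value of $\lambda$ on the cycle. Then $c^{(r)}$ changes across exactly one edge of the cycle, which is impossible. So the multigraph is a forest. Independent uniform values on the vertices of a forest give independent uniform differences on its edges. ∎

### Probes

Fix a marking $m$. A *probe* is a random function $H\colon V\to\mathbb F_p$, defined recursively. A probe of height $0$ is $H(v)=R_0(l(v),m(v))$. A probe of height $i\ge1$ is

$$H(v)=R_0(l(v),m(v))+\sum_{u\in N(v)}R(H_1(u),H_2(u)).$$

Here $H_1$ and $H_2$ are probes of height $i-1$, and $R_0$ and $R$ are uniformly random tables with values in $\mathbb F_p$. All four are independent. For fixed tables, a probe of height $i$ is a function of $d_m^{(i)}$.

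**Lemma 9.** If $d_m^{(i)}(u)\ne d_m^{(i)}(v)$, then a probe $H$ of height $i$ satisfies $\Pr[H(u)=H(v)]\le2/p$.

*Proof.* We use induction on $i$. If $u$ and $v$ differ in their label or their mark, then the randomness of $R_0$ gives probability $1/p$.

Otherwise $i\ge1$, and the multisets of colors under $d_m^{(i-1)}$ on $N(u)$ and $N(v)$ differ. Indeed, if they agreed, then so would the multisets of all earlier iterations, and $u$ and $v$ would agree under $d_m^{(i)}$. Choose $w\in N(u)\cup N(v)$ whose color has different multiplicities in the two multisets.

By induction, except with probability at most $2\Delta(2/p)^2\le1/p$, no node of another color in $N(u)\cup N(v)$ has the same value of $(H_1,H_2)$ as $w$. In that case, the coefficient of the table entry $R(H_1(w),H_2(w))$ in $H(u)-H(v)$ is a nonzero integer of absolute value at most $\Delta<p$. The difference is then uniform, and it vanishes with probability $1/p$. ∎

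**Lemma 10.** Suppose that each state contains the mark and four registers over $\mathbb F_p$. Fix the tables of a probe $H$ of height $i$, a sign, and one of the registers. Then a counting program with $p^{O(i+1)}$ layers adds $\pm H$ to that register and restores the other three, whatever the initial contents are.

*Proof.* Height $0$ takes one local layer. For $i\ge1$, call the target register $A$ and the others $Z,X_1,X_2$. Write $X=(X_1,X_2)$ and $K=(H_1,H_2)$. By induction, we can perform $X\gets X\pm K$. For each $a\in\mathbb F_p^2$, we run the following eight steps, row by row:

$$\begin{aligned}
&A\gets A+\mathbf 1_{X=a};&&X\gets X+K;&&Z\gets Z+A\cdot R(X-a);&&X\gets X-K;\\
&A\gets A-\mathbf 1_{X=a};&&X\gets X+K;&&Z\gets Z-A\cdot R(X-a);&&X\gets X-K.
\end{aligned}$$

They restore $A$ and $X$, and they add $\mathbf 1_{X=a}\,R(K)$ to $Z$. Running them for all $a$ performs $Z\gets Z+R(K)$. Replacing $R$ by $-R$ performs the inverse operation. Now the sequence

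$$A\gets A-\sum_{u\in N(v)}Z(u);\quad Z\gets Z+R(K);\quad A\gets A+\sum_{u\in N(v)}Z(u);\quad Z\gets Z-R(K),$$

followed by $A\gets A+R_0(l,m)$, adds $H$ to $A$. To add $-H$, we negate $R$ and $R_0$.

Each neighborhood sum takes $p^2$ counting layers, one for each value of $Z$ and each residue of its multiplicity. In total, we use $O(p^2)$ layers and $O(p^2)$ programs of height $i-1$. ∎

### One Phase

Let $s$ be least with $(2h+2)^2(2/p)^s\le1$, and let $L=\lceil\log(n^6\Delta^{2h})\rceil$. Since $p\le(p/2)^2$, the numbers $s$, $p^s$, and $L$ are all $(\Delta\log n)^{O(1)}$.

For $j\in[L]$, let $F_j\colon V\to\mathbb F_p^s$ consist of $s$ probes of height $h+1$. Let $g_j\colon\mathbb F_p^s\to\mathbb Z_q$ be a uniformly random table. All these choices are independent. The new marking is

$$m'(v)=\sum_{j=1}^{L}g_j(F_j(v)).$$

We compute it with a second register over $\mathbb Z_q$, initially zero, and a flag. For each $j$ and each $z\in\mathbb F_p^s$, we evaluate the $s$ probes one at a time by Lemma 10, clearing the target register before each. The flag records whether their values agree with $z$. If they do, we add $g_j(z)$ to the second register. At the end, we overwrite $m$ by $m'$. A phase thus evaluates $Lsp^s$ probes.

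**Lemma 11.** If $m$ is $t$-good, then $m'$ is $(t+1)$-good with probability at least $1-2n^{-4}$.

*Proof.* Fix a $(t+1)$-chain. It has at most $2h+2$ nodes, and $d_m^{(h+1)}\sqsubseteq c^{(t+1)}$. By Lemma 9 and the choice of $s$, with probability at least $1/2$ the map $F_j$ separates all of its nodes that have different colors under $c^{(t+1)}$. So some $F_j$ does, except with probability at most $2^{-L}$.

Condition on all the probes, choose such a $j$, and condition on all $g_{j'}$ with $j'\ne j$. By the second part of Lemma 8, all pairs of the chain agree under $m'$ with probability $q^{-h-1}$. By the first part and a union bound, $m'$ fails to be $(t+1)$-good with probability at most

$$n^2\Delta^{2h}\big(2^{-L}+q^{-h}\big)\le n^{-4}+n^2\Delta^{-\alpha h}\le2n^{-4}.\qquad∎$$

### Completing the Proof

Start with a constant marking and run $T$ phases with independent tables. The final marking is $T$-good, except with probability at most $2n^{-3}\le1/(2n)$.

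Then write $\lceil\log n\rceil$ independent probes of height $h$ into a cleared register, one after another. The designated layers are those at which these probes are complete. Since $2/p\le1/8$, Lemma 9 shows that they separate all pairs with different colors under $c^{(T)}$, except with probability at most $\tfrac12n^2\,8^{-\log n}=1/(2n)$. None of the random choices depends on the graph.

For the second part, fix a successful choice of tables. Call the vector of the final probe values of a node its *fingerprint*. A node lies in a given union $Q$ of color classes exactly if its fingerprint equals that of some node of $Q$. We test these at most $n$ fingerprints one after another with the flag, and collect the result in an output bit. This takes $O(n\log n)$ further probe evaluations.

A state consists of two registers over $\mathbb Z_q$, four registers over $\mathbb F_p$, and two bits. This is $O(\alpha\log\Delta)$ bits, and the only modulus is $p$.

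Finally, $p\le\Delta^5$. By Lemma 10, there is an absolute constant $C$ such that evaluating a probe of height at most $h+1$ takes at most

$$\Delta^{C(h+2)}\le n^{6C/\alpha}\Delta^{3C}$$

layers. Choosing $\alpha=\lceil6C/\varepsilon\rceil$ gives both depth bounds. ∎

## E Proof of Proposition 6

The set-based $k$-WL and its local version are the $1$-WL on a labeled graph whose nodes are the $k$-sets. For an input with at most $n$ nodes, this graph has at most $n^k$ nodes. So Corollary 3 gives $\log\log(n^k)+O(1)=\log k+\log\log n+O(1)$ bits.

For tuples, we repeat the proof of Theorem 1, with $V$ the set of $k$-tuples of all labeled graphs with at most $n$ nodes. In Step 1 of Lemma 7, we take each reading once for each neighborhood $N_j$. Equation (4) then holds for every $j$. In Step 2, a cell is characterized by the label, the sizes of the $N_j$, and the numbers of $j$-neighbors in the light cells for all $j$. The rest of the proof does not refer to neighborhoods.

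Two graphs have at most $2n^k$ tuples together, so $T=2n^k-1$ iterations suffice. All readings are at most $n$. Hence the number of states and the moduli are $O(k\log n)$. ∎
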